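# A SHORT PROOF OF THE CASINI–MIGLIERINA THEOREM ON STRICT MAXIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a functional supports a closed subset of a real normed space at a point without strongly exposing it. A theorem of Casini and Miglierina states that, for some closed, convex, and pointed cone, this point is maximal or weakly maximal but not strictly maximal. We give a short proof that uses one cone, no distinction of cases, and no weak topology. The cone always has nonempty interior, and the set need not be closed. We also give direct proofs of the accompanying results on bounded bases and linear scalarization.

**Key words.** vector optimization, strict maximality, strongly exposed point, ordering cone, linear scalarization

**AMS subject classifications.** 90C29, 46N10

## 1. Introduction.

A point of a set is maximal when no other point of the set dominates it. Stability questions in vector optimization call for more: the points that almost dominate it should be close to it. This property, called strict maximality, is due to Bednarczuk and Song [2]. It has been applied to the stability [1] and the well-posedness [8] of vector optimization problems, and it was recently studied in connection with density theorems [4].

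Casini and Miglierina [3] related strict maximality to strongly exposed points. Their main result in this direction [3, Theorem 5.5] concerns a closed set $C$ and a supporting functional $f$ of $C$ at $x_0$ that does not strongly expose $x_0$. It provides a closed, convex, and pointed cone for which $x_0$ is maximal or weakly maximal, but not strictly maximal. Their proof, the only one known to us, starts from a maximizing sequence for $f$ that stays away from $x_0$, and it has two cases. If the sequence does not converge weakly to $x_0$, the cone is the intersection of a Bishop–Phelps cone with a half-space. If it does, the cone is generated by the closed convex hull of a perturbed sequence, and pointedness is derived from series expansions of its elements.

Our first purpose is to replace both constructions by one elementary fact. Every sequence in the open half-space $\{f>0\}$ has a subsequence lying in a closed, convex, and pointed cone that has nonempty interior and is contained in $\{f\ge 0\}$. This needs only norming functionals and a diagonal choice of signs, and the theorem follows in a few lines. The argument also avoids two steps of the original proof that require repair (Remark 4.4).

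The small perturbation that moves the maximizing sequence into $\{f>0\}$ is taken from [3]. Summing a series of positive functionals to obtain a strictly positive one is a classical device, familiar from the Krein–Rutman theorem on cones in separable spaces [7]. The closest precedent for our cone that we know is $\{x\in\ell^2: |x_n|\le nx_1\ \forall n\ge2\}$. Daniilidis, De Bernardi, and Miglierina use it, with one particular set, to exhibit a maximal point that is not strictly maximal [4, Proposition 3.3]. We use one-sided inequalities, with signs and weights fitted to the sequence, and this is what allows an arbitrary sequence to be treated.

Our second purpose is to include the converse, which holds for functionals that are positive on the cone, and the other two theorems proved in [3], namely, Theorems 3.4 and 6.1. The arguments for these are standard, and we claim no novelty for them.

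Section 2 fixes the terminology. Section 3 constructs the cone, and section 4 deduces the main theorem. Section 5, which is not needed for that theorem, treats bounded bases and scalarization.

## 2. Notation and definitions.

Throughout, $X$ is a real normed space with dual $X^*$. We write $B_X$ for the closed unit ball of $X$, $S_{X^*}$ for the unit sphere of $X^*$, and $d(x,A)$ for the distance from $x$ to a set $A$. An *ordering cone* is a closed convex cone $K\subseteq X$ that is pointed, i.e., $K\cap(-K)=\{0\}$. The sets of *positive* and of *strictly positive* functionals on a cone $K$ are
$$K^*=\{f\in X^*: f(k)\ge0\ \ \forall k\in K\},\qquad K^{*s}=\{f\in X^*: f(k)>0\ \ \forall k\in K\setminus\{0\}\}.$$
A cone with $K^{*s}\neq\emptyset$ is pointed.

Let $x_0\in C\subseteq X$. A *supporting functional* of $C$ at $x_0$ is an $f\in S_{X^*}$ with $f(x_0)=\sup f(C)$. It *strongly exposes* $x_0$ if the diameter of the slice
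$$S(f,\delta,C)=\{x\in C: f(x)\ge f(x_0)-\delta\}$$
tends to $0$ as $\delta\downarrow0$.

DEFINITION 2.1. *Let $K$ be an ordering cone and let $x_0\in C\subseteq X$. The point $x_0$ is*

(i) maximal, *written $x_0\in\operatorname{Max}(C,K)$, if $(C-x_0)\cap K=\{0\}$;*

(ii) weakly maximal, *written $x_0\in\operatorname{WMax}(C,K)$, if $\operatorname{int}K\ne\emptyset$ and $(C-x_0)\cap\operatorname{int}K=\emptyset$;*

(iii) strictly maximal, *written $x_0\in\operatorname{StMax}(C,K)$, if each $\varepsilon>0$ admits a $\delta>0$ with*
$$(C-x_0)\cap(K+\delta B_X)\subseteq\varepsilon B_X.$$

## 3. Cones containing a subsequence.

The following lemma is the only tool we need. The sequence in it may be unbounded.

LEMMA 3.1. *Let $f\in S_{X^*}$, and let $\{y_n\}\subset X$ satisfy $f(y_n)>0$ for every $n$. Then some subsequence of $\{y_n\}$ lies in an ordering cone $K$ with $f\in K^*$, $\operatorname{int}K\ne\emptyset$, and $K^{*s}\ne\emptyset$.*

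*Proof.* Let $Y$ be the closed linear span of $\{y_n\}$. Take a dense sequence $\{z_j\}$ in $Y$ and, by the Hahn–Banach theorem, functionals $g_j\in S_{X^*}$ with $|g_j(z_j)|=\|z_j\|$. Then
$$y\in Y\ \text{ and }\ g_j(y)=0\ \ \forall j\quad\Longrightarrow\quad y=0. \tag{3.1}$$
Indeed, such a $y$ satisfies $\|z_j\|=|g_j(z_j-y)|\le\|z_j-y\|$, and hence $\|y\|\le2\|z_j-y\|$, for every $j$.

Put $N_0=\mathbb N$. For $j=1,2,\dots$ in turn, replace $g_j$ by $-g_j$ if necessary, so that
$$N_j=\{n\in N_{j-1}: g_j(y_n)\le0\}$$
is infinite. Choose $n_1<n_2<\cdots$ with $n_i\in N_i$. For fixed $j$, the number $g_j(y_{n_i})$ can be positive only for the finitely many indices $i<j$. Since $f(y_{n_i})>0$, there is $M_j\ge2$ such that
$$g_j(y_{n_i})\le M_jf(y_{n_i})\quad\text{for every } i.$$

Define
$$K=\{x\in X:\ d(x,Y)\le2f(x)\ \text{ and }\ g_j(x)\le M_jf(x)\ \ \forall j\}. \tag{3.2}$$
As $d(\cdot,Y)$ is a continuous seminorm, $K$ is a closed convex cone and $f\in K^*$. It contains every $y_{n_i}$, and it contains the nonempty open set $\{x:\|x\|<2f(x)\}$.

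Finally, consider the absolutely convergent series
$$h=f+\sum_{j=1}^\infty2^{-j}\Bigl(f-\frac{g_j}{M_j}\Bigr)\in X^*,$$
all of whose terms are nonnegative on $K$. If $x\in K$ and $h(x)=0$, then $f(x)=0$ and $g_j(x)=0$ for every $j$. Thus $x\in Y$ by (3.2), and $x=0$ by (3.1). Hence $h\in K^{*s}$, and $K$ is pointed. $\square$

## 4. Support points that are not strongly exposed.

We now prove [3, Theorem 5.5] in a slightly stronger form. The set is not assumed to be closed, and the alternative "maximal or weakly maximal" is always resolved in favor of weak maximality. We also record that $K_0^{*s}\neq\emptyset$, which is a standing assumption in [3], and that $f\in K_0^*$, which is needed in [3, Proposition 6.3].

THEOREM 4.1. *Let $x_0\in C\subseteq X$, and let $f$ be a supporting functional of $C$ at $x_0$ that does not strongly expose $x_0$. Then there is an ordering cone $K_0$, with $f\in K_0^*$, $\operatorname{int}K_0\neq\emptyset$, and $K_0^{*s}\ne\emptyset$, such that*
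$$x_0\in\operatorname{WMax}(C,K_0)\setminus\operatorname{StMax}(C,K_0).$$

*Proof.* After a translation, $x_0=0$. The slices are nested and their diameters do not tend to $0$. Hence there are $\eta>0$ and points $x_n\in C$ with
$$\|x_n\|>\eta\quad\text{and}\quad f(x_n)\ge-\frac1n.$$
Fix $v\in X$ with $f(v)=2$ and put $y_n=x_n+v/n$. Then $f(y_n)\ge1/n>0$. Let $K_0$ be the cone given by Lemma 3.1.

The nonzero functional $f$ is nonnegative on $K_0$, so $f>0$ on $\operatorname{int}K_0$. Since $f\le0$ on $C$, we get $0\in\operatorname{WMax}(C,K_0)$.

For infinitely many $n$ we have $y_n\in K_0$, and therefore
$$x_n\in C\cap\Bigl(K_0+\frac{\|v\|}{n}B_X\Bigr).$$
As $\|x_n\|>\eta$, it follows that $0\notin\operatorname{StMax}(C,K_0)$. $\square$

If $x_0$ is the only maximizer of $f$ on $C$, then $f\in K_0^*$ also gives $x_0\in\operatorname{Max}(C,K_0)$. In general, however, weak maximality cannot be replaced by maximality.

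*Example* 4.2. In the Euclidean plane let $C=\mathbb R\times\{0\}$. The functional $f=(0,1)$ supports $C$ at $0$ and does not strongly expose $0$. If $K$ is an ordering cone with $0\in\operatorname{Max}(C,K)$, then both points $(\pm1,0)$ lie at distance at least some $a>0$ from $K$. By homogeneity, $d(x,K)\ge a\|x\|$ on $C$. Hence $0\in\operatorname{StMax}(C,K)$.

The next two remarks complete the comparison with the original proof.

*Remark* 4.3. When $\{x_n\}$ is weakly null, the argument in [3] aims at the further property $f\in K_0^{*s}$, which is not part of the statement. Our construction gives this too. Let $Y$ be the closed span of $v$ and the $x_n$, and choose $g_j\in S_{X^*}$ satisfying (3.1). Before defining $y_n$, pass to a subsequence with $|g_j(x_n)|\le1/n$ for $j\le n$. Then $|g_j(y_n)|\le(1+\|v\|)f(y_n)$ for $n\ge j$. We may therefore choose the $M_j$, and define the cone (3.2), with $|g_j|$ in place of $g_j$. By (3.1), $f$ is strictly positive on this cone.

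*Remark* 4.4. The proof in [3] takes the $x_n$ of constant norm, which may be impossible for a nonconvex set. For example, let $C=\{0\}\cup\{(n,-1/n):n\ge1\}\subset\mathbb R^2$ and $f=(0,1)$. Every maximizing sequence in $C\setminus\{0\}$ is unbounded.

Also, the cone $\operatorname{cone}(\operatorname{cl}\operatorname{conv}\{y_n\})$ used there in the weakly null case need not be closed. In $\ell^2$, let $f$ be the first coordinate and let $C=\operatorname{Ker}f$. The construction in [3] allows the choice
$$y_n=e_{n+2}+\tfrac2n\bigl(e_1+\sqrt3\,e_2\bigr),$$
where $\{e_n\}$ is the standard basis. These vectors lie in $\{x:\|x\|_1\le7\}$, a closed convex subset of $\ell^2$, so the cone is contained in $\ell^1$. Its closure contains $\sum_n y_n/n$, which is not in $\ell^1$.

Neither difficulty arises for (3.2).

## 5. Bounded bases and linear scalarization.

We turn to sufficient conditions for strict maximality. The first proposition contains Theorem 3.4 and Corollary 3.5 of [3], with the functional normalized. The equivalence of (b) and (c) is classical [5, Theorem 3.8.4], and related characterizations appear in [6].

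PROPOSITION 5.1. *For an ordering cone $K$ and $f\in S_{X^*}$, the following are equivalent:*

(a) *there is $c>0$ such that $f(k)\ge c\|k\|$ for every $k\in K$;*

(b) *$f\in\operatorname{int}K^{*s}$;*

(c) *$f\in K^{*s}$ and the base $\{k\in K:f(k)=1\}$ is bounded;*

(d) *$-f$ strongly exposes $0$ in $K$.*

*Proof.* Conditions (a) and (c) are equivalent by homogeneity. If (a) holds, then $f+g\in K^{*s}$ whenever $\|g\|<c$, and $S(-f,\delta,K)\subseteq(\delta/c)B_X$. This gives (b) and (d).

If (b) holds, choose $c>0$ with $f-cg\in K^*$ for all $g\in S_{X^*}$. Given $k\in K$, take $g$ with $g(k)=\|k\|$ to obtain (a).

If (d) holds, some slice $S(-f,c,K)$ has diameter less than $1$. It contains $0$, so it contains no unit vector. Thus $f>c$ on the unit vectors of $K$, and (a) follows. $\square$

The same proof shows that $\operatorname{int}K^*=\operatorname{int}K^{*s}$. The next result is [3, Theorem 6.1]. In view of (c), it includes [3, Proposition 5.2 and Corollary 5.4].

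THEOREM 5.2. *Let $K$ be an ordering cone, and let $f\in K^*$ be a supporting functional of $C\subseteq X$ at $x_0\in C$. Then $x_0\in\operatorname{StMax}(C,K)$ under either of the following conditions:*

(i) *$f\in\operatorname{int}K^{*s}$;*

(ii) *$f$ strongly exposes $x_0$ in $C$.*

*Proof.* Assume $x_0=0$. Let $x\in C$ and $k\in K$ satisfy $\|x-k\|\le\delta$. Since $f(x)\le0\le f(k)$ and $f(k)-f(x)\le\delta$, we have
$$f(k)\le\delta\quad\text{and}\quad f(x)\ge-\delta.$$
Under (i), the first inequality and Proposition 5.1(a) give $\|x\|\le\delta+\delta/c$. Under (ii), the second gives $\|x\|\le\operatorname{diam}S(f,\delta,C)$. In each case the bound tends to $0$ with $\delta$. $\square$

Theorems 4.1 and 5.2 together yield [3, Proposition 6.3] for supporting functionals and, in particular, the following characterization.

COROLLARY 5.3. *A supporting functional $f$ of $C\subseteq X$ at $x_0\in C$ strongly exposes $x_0$ if and only if $x_0\in\operatorname{StMax}(C,K)$ for every ordering cone $K$ with $f\in K^*$.*

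The equivalence announced in the introduction of [3] has to be understood in this sense. Strict maximality for a single cone does not imply strong exposure, as [3, Example 6.2] shows. Moreover, the hypothesis $f\in K^*$ cannot be dropped, although it is absent from the statement of [3, Proposition 5.7].

*Example* 5.4. In the Euclidean plane let $C=[0,1]\times\{0\}$ and $K=\mathbb R^2_+$. The origin is weakly maximal and is strongly exposed by $f=(-1,0)$. It is not strictly maximal, because $(1,0)\in C\cap K$.
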